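\documentclass[10pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Price of Panprediction: Many Losses and \\ Many Tasks Are Exponentially Harder Together}
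\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A panpredictor is a single forecaster that is near-optimal for every loss on every group in a given family.
For binary labels, Balakrishnan, Haghtalab, Hsu, Lee, and Zhao showed that it costs about as many samples as either of its special cases, omniprediction (one group) and multi-group learning (one loss).
We show that with more labels it can be exponentially harder than both.
Our benchmark is the best \emph{constant} prediction on each group.
With $K$ labels and polynomially many groups, both special cases then take $\tilde O(K/\eps^2)$ samples.
We prove that panprediction takes $\binom{K+T}{K}^{\Theta(1)}$ samples, where $T=\lceil 1/\eps^{2}\rceil$ for bounded losses and $T=\lceil 1/\eps\rceil$ for Lipschitz proper losses.
For bounded losses this is $2^{\Theta(K)}$ when $K=1/\eps^2$, and $K^{\Theta(1/\eps^2)}$ when $K\ge 1/\eps^3$.
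The lower bound holds for randomized predictors, even if every group contains a third of the population.
If small groups are allowed, the separation begins at three labels, where $\Omega(\eps^{-12/5})$ samples are needed.
Our main tool is geometric: a panpredictor must stay near the convex hull of the true label distributions on each group, and the hulls of overlapping groups can meet in a single point.
\end{abstract}

\section{Introduction}

Suppose that a hospital laboratory reports, for each patient with an infection, a probability for each of $K$ pathogens.
A pharmacist uses the report to choose an antibiotic, and an infection control team uses it to decide on isolation.
Each user has their own costs and their own cohort, such as children, transplant recipients, or recent travelers, and these cohorts overlap.
Each user can also ignore the report and treat the whole cohort by one fixed protocol.
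The laboratory would like to promise that nobody does much worse by trusting the report.

This promise is cheap to keep for one cohort, because reporting the cohort's pathogen frequencies serves every cost function.
It is also cheap to keep for one cost function, because standard methods combine the cohorts' best protocols.

\begin{quote}
\textit{If it is easy to serve all losses on any one task, and easy to serve all tasks under any one loss, is it easy to serve all losses on all tasks?}
\end{quote}

Balakrishnan et al.~\citep{BHHLZ} named the combined problem \emph{panprediction}.
For binary labels they reduced it to step calibration and obtained randomized panpredictors from $\tilde O((d_H+d_G)/(\gamma\eps^2))$ samples.
Here $d_H$ and $d_G$ are the dimensions of the benchmark class and the group family, and $\gamma$ is the smallest group mass, which they treat as a constant.
They concluded that panprediction costs essentially no more than omniprediction or multi-group learning, and asked what happens with more than two labels.

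Multi-class omniprediction is now known to be hard against suitable benchmarks \citep{ROK}, and panprediction inherits that hardness.
This leaves open whether \emph{combining} losses and tasks has a cost of its own.
We isolate that cost by using constant benchmarks, for which omniprediction and multi-group learning are both easy for every $K$.
Table~\ref{tab:main} summarizes the outcome.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Problem & Regime & Samples & Reference\\
\midrule
All losses, one group & any $K$ & $O(K/\eps^2)$ & Proposition~\ref{prop:parents}\\
One loss, all groups & any $K$ & $\tilde O(K/\eps^2)$ & Proposition~\ref{prop:parents}\\
\midrule
All losses, all groups & $K=2$, constant $\gamma$ & $\tilde O(\eps^{-2})$ & \citep{BHHLZ}\\
 & $K=3$ & $\Omega(\eps^{-12/5})$ & Theorem~\ref{thm:few}\\
 & $K=4$, constant $\gamma$ & $\Omega(\eps^{-7/3})$ & Theorem~\ref{thm:few}\\
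 & $K=\eps^{-2}$, constant $\gamma$ & $2^{\Theta(K)}$ & Theorems~\ref{thm:many}, \ref{thm:upper}\\
 & $K\ge\eps^{-3}$, constant $\gamma$ & $K^{\Theta(1/\eps^2)}$ & Theorems~\ref{thm:many}, \ref{thm:upper}\\
\bottomrule
\end{tabular}
\caption{Worst-case sample complexity against constant benchmarks, for bounded losses, randomized predictors, and $\mathrm{poly}(K,1/\eps)$ groups.}
\label{tab:main}
\end{table}

Formally, let $\cL_\alpha$ be the class of bounded proper losses that are $\alpha$-H\"older in the forecast.
The class $\cL_0$ captures all bounded losses, and $\cL_1$ consists of Lipschitz proper losses.
Throughout the paper,
\begin{equation}\label{eq:TB}
T=\bigl\lceil \eps^{-2/(1+\alpha)}\bigr\rceil
\qquad\text{and}\qquad
B=\binom{K+T}{K}.
\end{equation}
Our main result is that panprediction for $\cL_\alpha$ needs $B^{\Omega(1)}$ samples, even with only $O(T\log K)$ groups, each of mass at least $1/3$ (Theorem~\ref{thm:many}).
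This is tight up to the constant in the exponent, uniformly in $K$, $\eps$, and $\alpha$, since $B^{O(1)}d_G$ samples always suffice (Theorem~\ref{thm:upper}).
At $\eps=K^{-1/2}$, the two special cases take $O(K^2)$ samples and their combination takes $2^{\Theta(K)}$.
In particular, no multi-class version of step calibration can both imply panprediction and have polynomial sample complexity, even against constants.

A second construction shows how early the separation starts (Theorem~\ref{thm:few}).
For fixed $K$ it gives the lower bound $\Omega(\eps^{-2(K+3)/5})$, which exceeds $\eps^{-2}$ for every $K\ge3$.
With groups of constant mass it gives $\Omega(\eps^{-(K+3)/3})$.
So the $1/(\gamma\eps^2)$ rate of \citep{BHHLZ} fails for four labels.

\subsection{Related Works}

\paragraph{Omniprediction}
Omnipredictors were introduced by Gopalan et al.~\citep{GKRSW}.
Okoroafor, Kleinberg, and Kim \citep{OKK} obtained near-optimal binary rates, and Hu, Tian, and Yang \citep{HTY} extended their method to $K$ labels.
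The closest work to ours is by Rivkin, Okoroafor, and Kim \citep{ROK}.
For fixed $K\ge3$, they show that omniprediction for Lipschitz losses has sample complexity $\tilde\Theta(\eps^{-\max\{K-1,(K+2)/2\}})$ against the identity benchmark.
They also show that omniprediction for all proper losses can be impossible against two hypotheses.
Like them, we force the predictor to memorize hidden signs.
Their exponents for fixed $K$ are larger than ours, but they concern benchmarks that vary with the context, and they do not separate panprediction from omniprediction.
Against constants, one group is easy even online, where the problem is called U-calibration \citep{KLST,LSS}.

\paragraph{Multi-group learning}
Rothblum and Yona \citep{RY} formalized batch multi-group learning.
Tosh and Hsu \citep{TH} showed that for a single bounded loss, on any label space, the number of groups enters only logarithmically.
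We use their theorem for one easy side of our separation.
For binary panprediction, Noarov and Roth \citep{NR} closed the gap in $\eps$ between deterministic and randomized predictors.
Our upper bound borrows their idea of treating frequent contexts separately when removing randomness.

\paragraph{Calibration}
Lower bounds are known for several \emph{sufficient} conditions for omniprediction.
These include multi-class calibrated multiaccuracy \citep{HV}, its proper-calibration variant \citep{ROK}, and multicalibration \citep{CLNR}.
The last of these also uses a few groups to make a predictor reveal many hidden bits.
Such bounds do not transfer to loss minimization, which need not imply even accuracy in expectation \citep{CGKRST}.
Our lower bounds use only the loss guarantee.
Our upper bound combines known tools: boosting against low-degree calibration tests \citep{HKRR,GKSZ}, and the chain-rule argument known as pinning or correlation rounding \citep{Mon,RT}.

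\section{Models and Preliminaries}
\label{sec:prelim}

Let $D$ be a distribution on $\cX\times[K]$ with $K\ge2$, and let $\Delta_K$ be the set of distributions on $[K]$.
The Bayes predictor $\mu(x)\in\Delta_K$ is the law of $y$ given $x$.
We write $\tv(p,q)=\|p-q\|_1/2$.
Unmarked norms and distances are Euclidean.
A group is a set $g\subseteq\cX$, identified with its indicator, and $P_g=\Pr[x\in g]$.
A predictor assigns a forecast $p(x)\in\Delta_K$ to each context.
It may be randomized, in which case its coins are independent of $(x,y)$ and are included in all probabilities and expectations.
We make the usual measurability assumptions.

For a loss $\ell:\Delta_K\times[K]\to[-1,1]$, write $\ell(p,q)=\sum_y q_y\ell(p,y)$.
The loss is \emph{proper} if $\ell(q,q)\le\ell(p,q)$ for all $p,q$.
For $\alpha\in[0,1]$, let $\cL_\alpha$ be the class of proper losses satisfying
\[
|\ell(p,y)-\ell(q,y)|\le 2\tv(p,q)^\alpha\qquad\text{for all $p\ne q$ and all $y$.}
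\]
This condition is vacuous for $\alpha=0$.
A bounded loss on any action space becomes proper when composed with its best response map, the post-processing $k_\ell$ of \citep{BHHLZ}.
So $\cL_0$ represents every decision maker with losses in $[-1,1]$.
For $\ell\in\cL_\alpha$, adding the nonnegative quantity $\ell(q,p)-\ell(p,p)$ gives
\begin{equation}\label{eq:excess}
\ell(p,q)-\ell(q,q)\le\sum_y(q_y-p_y)\bigl(\ell(p,y)-\ell(q,y)\bigr)\le4\tv(p,q)^{1+\alpha}.
\end{equation}

The following is the definition of \citep{BHHLZ}, for $K$ labels and constant hypotheses.

\begin{definition}[Panprediction against constants]
A predictor $p$ is an $(\cL,\cG,\eps)$-panpredictor if for all $\ell\in\cL$ and all $g\in\cG$ with $P_g>0$,
\[
\E[\ell(p(x),y)\mid x\in g]\le\inf_{h\in\Delta_K}\E[\ell(h,y)\mid x\in g]+\eps/\sqrt{P_g}.
\]
Equivalently, for all $g\in\cG$,
\[
\Reg_D(p,g):=\sup_{\ell\in\cL,\ h\in\Delta_K}\E\bigl[g(x)\bigl(\ell(p(x),y)-\ell(h,y)\bigr)\bigr]\le\eps\sqrt{P_g}.
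\]
\end{definition}

Since $\Reg_D(p,g)\le2P_g$, groups with $P_g\le\eps^2/4$ impose no constraint.
A \emph{learner} receives $n$ independent samples and must, for every $D$, return a panpredictor with probability at least $2/3$.
In all our lower bounds the domain is finite, the marginal of $x$ is fixed and known to the learner, and the output may be randomized.

We use the net theorem in the following form \citep{BEHW}.
For a set system of VC dimension $d\ge1$ and $\theta\in(0,1/2]$, with probability at least $0.95$ an independent sample of size $O(d\theta^{-1}\log(1/\theta))$ meets every set of probability at least $\theta$.

\section{Reducing Estimation to Panprediction}
\label{sec:reduce}

We first show that competing with constants confines a forecast to a convex set.
A \emph{feature map} is a function $\psi:[K]\to\R^m$ with $\|\psi(y)\|\le1$, extended to $\Delta_K$ by $\psi(q)=\sum_yq_y\psi(y)$.
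For a nonempty group $g$, let $C_g$ be the closed convex hull of $\{\psi(\mu(x)):x\in g\}$.

\begin{theorem}[Hull theorem]\label{thm:hull}
Let $p$ be an $(\cL_\alpha,\cG,\eps)$-panpredictor.
For every nonempty $g\in\cG$, every feature map $\psi$, and every $\tau\in(0,1]$,
\[
\Pr\bigl[x\in g,\ \dist(\psi(p(x)),C_g)\ge\tau\bigr]\le\frac{6\eps\sqrt{P_g}}{\tau^{1+\alpha}}.
\]
\end{theorem}

The proof offers a decision maker bets that lose at every context in $g$, but look profitable under any forecast outside $C_g$.
It is a relative of de Finetti's projection argument against incoherent forecasts.

\begin{proof}
For actions $a\in\R^m$ with $\|a\|\le\tau$, define
\[
\Phi(a,y)=\max_{v\in C_g}\langle a,v\rangle-\langle a,\psi(y)\rangle+\tfrac12\|a\|^2,
\]
and let $\Phi(a,q)=\sum_yq_y\Phi(a,y)$.
The function $\Phi(\cdot,y)$ is $3$-Lipschitz and vanishes at $0$.

Let $\Pi$ be the projection onto $C_g$, and put $u(q)=\psi(q)-\Pi\psi(q)$.
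Taking $v=\Pi\psi(q)$ gives
\[
\Phi(a,q)\ge-\langle a,u(q)\rangle+\tfrac12\|a\|^2,
\]
with equality when $a$ is a nonnegative multiple of $u(q)$.
So the unique minimizer $a(q)$ of $\Phi(\cdot,q)$ is the projection of $u(q)$ onto the ball of radius $\tau$.
This projection and the map $I-\Pi$ are both nonexpansive, and hence
\[
\|a(q)-a(q')\|\le2\min\{\tau,\tv(q,q')\}\le2\tau^{1-\alpha}\tv(q,q')^\alpha .
\]
Therefore $\ell(q,y)=\Phi(a(q),y)/(3\tau^{1-\alpha})$ belongs to $\cL_\alpha$.

Take $h=\mu(x_0)$ for some $x_0\in g$.
Then $a(h)=0$, so $\ell(h,y)=0$ for every $y$.
For $x\in g$ we have $\psi(\mu(x))\in C_g$, so $\Phi(a,\mu(x))\ge\|a\|^2/2$ for every $a$.
The panprediction guarantee now gives
\[
\eps\sqrt{P_g}\ge\E[g(x)\ell(p(x),y)]\ge\frac{\E\bigl[g(x)\|a(p(x))\|^2\bigr]}{6\tau^{1-\alpha}}.
\]
On the event in the statement, $\|a(p(x))\|=\tau$.
\end{proof}

\begin{remark}[The witnessing losses]
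For $\alpha=0$, the loss comes from $a\mapsto\Phi(\tau a,y)/(3\tau)$, which is convex and $1$-Lipschitz on the unit ball.
Its best response is unique, so tie-breaking plays no role.
The only comparator used is the action $0$, which always has loss zero.
\end{remark}

A context that lies in several groups must receive a forecast near all of their hulls.
We will arrange that any such forecast reveals a hidden sign.
The following form of Assouad's standard argument then bounds the sample size.

\begin{lemma}\label{lem:assouad}
Let $V\subseteq\cX$ be finite.
Let $(D_\sigma)_{\sigma\in\{\pm1\}^V}$ share a marginal on $\cX$ that is uniform conditioned on $V$.
Suppose that the label distribution at $x\in V$ is $\mu_{\sigma_x}(x)$, that it does not depend on $\sigma$ outside $V$, and that
\[
\sum_y\Bigl(\sqrt{\mu_{+}(x)_y}-\sqrt{\mu_{-}(x)_y}\Bigr)^2\le\chi\qquad\text{for all $x\in V$.}
\]
Suppose also that one fixed rule recovers $\sigma_x$ from $(x,p(x))$ with probability at least $7/8$ given $x\in V$, whenever $p$ is a panpredictor for $D_\sigma$.
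Then every learner needs $n\ge|V|/(36\chi)$ samples.
\end{lemma}

\begin{proof}
Draw $\sigma$ uniformly, run the learner, and apply the rule at a uniform $x\in V$.
It succeeds with probability at least $\frac23\cdot\frac78=\frac7{12}$.
Flipping one sign moves $D_\sigma$ by at most $\chi/|V|$ in squared Hellinger distance.
By subadditivity over independent samples, it moves the law of the training set by at most $\sqrt{n\chi/|V|}$ in total variation.
So any guess of $\sigma_x$ succeeds with probability at most $\frac12+\frac12\sqrt{n\chi/|V|}$.
Comparing the two bounds gives the claim.
\end{proof}

\section{Lower Bounds via Overlapping Groups}
\label{sec:lower}

\subsection{Many Labels}

\begin{theorem}\label{thm:many}
There are absolute constants $c,\eps_0>0$ such that the following holds for all $K\ge2$, $\alpha\in[0,1]$, and $\eps\in(0,\eps_0]$, with $T$ and $B$ as in \eqref{eq:TB}.
There is a marginal on a finite domain and a family $\cG$ of $O(T\log K)$ groups, each of mass at least $1/3$, for which learning an $(\cL_\alpha,\cG,\eps)$-panpredictor requires at least $B^{c}$ samples.
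\end{theorem}

The contexts will be codewords.
A label will consist of a very noisy copy of the codeword and a hidden sign.
Threshold groups force the forecast to identify the codeword.
One further group, consisting of all codewords, then forces it to identify the sign.

The first ingredient lets a small label set carry a weak signal about many coordinates.
It is a known property of random polytopes \citep{LPRT}.
We include a short proof in the spirit of the small-ball argument of \citep{Men}.

\begin{lemma}\label{lem:cube}
There is an absolute constant $A_0$ such that for all integers $r,b\ge1$, some set $W\subseteq\{\pm1\}^{rb}$ of size at most $rA_0^{\,b}$ has the cube $[-\rho,\rho]^{rb}$ in its convex hull, where $\rho=1/(2\sqrt r)$.
\end{lemma}

\begin{proof}
Let $w$ be uniform on $\{\pm1\}^{rb}$ and fix $a\in\R^{rb}$.
Split both vectors into $b$ blocks of length $r$.
The variable $Z_i=\langle a^{(i)},w^{(i)}\rangle$ is symmetric and satisfies $\E Z_i^4\le3(\E Z_i^2)^2$.
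By the Paley--Zygmund inequality, with probability at least $3/32>1/11$ we have
$Z_i\ge\|a^{(i)}\|/2\ge\rho\|a^{(i)}\|_1$.
The blocks are independent, so the halfspace $\{w:\langle a,w\rangle\ge\rho\|a\|_1\}$ has probability at least $11^{-b}$.

Halfspaces have VC dimension $rb+1$.
By the net theorem, some set $W$ of $O(rb^2 11^b)$ sign vectors meets this halfspace for every $a$.
The support function of the convex hull of $W$ is then at least $\rho\|a\|_1$, which is the support function of the cube.
\end{proof}

\begin{lemma}\label{lem:code}
There is an absolute constant $A\ge6$ with the following property.
Let $r,b,l$ be positive integers with $r$ even, $K\ge rA^b$, and $T\ge rA^l$.
Then there is a marginal and a family of at most $2^{l+1}rb+1$ groups, each of mass at least $1/3$, for which every learner needs $2^{rbl/12}/72$ samples.
\end{lemma}

\begin{proof}
Put $m=rb$, $j=m/2$, and $L=2^l$.
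Take $W$ and $\rho$ from Lemma~\ref{lem:cube}.

\emph{Contexts and groups.}
In $\{0,\frac1L,\dots,\frac{L-1}L\}^j$, a Hamming ball of radius $j/4$ has at most $(1.76\,(L-1)^{1/4})^j\le L^{5j/6}$ points, by the entropy bound on binomial sums.
Greedy selection therefore gives at least $L^{j/6}$ codewords, any two of which differ in at least $j/4$ positions.
Let
\[
V=\{(t_1,t_1^2,\dots,t_j,t_j^2): t\text{ is a codeword}\}\subset[0,1)^m,
\qquad
\cX=V\cup\{\one,-\one\}.
\]
Give mass $1/3$ to each of $\one$ and $-\one$, and spread the rest uniformly over $V$.
The groups are $V$ and the sets $\{x:x_i\ge s\}$ and $\{x:x_i\le s\}$, for each $i\in[m]$ and each of the at most $L$ values $s$ that $x_i$ takes on $V$.
Every threshold group contains $\one$ or $-\one$, so all groups have mass at least $1/3$.

\emph{Labels.}
If $A\ge2A_0$, we can identify $2|W|$ of the labels with the pairs $(w,z)\in W\times\{\pm1\}$.
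Any remaining labels never occur, and we assign them $w=0$ and $z=0$.
Given $x$, draw $w$ from a fixed distribution on $W$ with mean $\rho x$.
Set $z=\sigma_x$ if $x\in V$, and $z=1$ otherwise.
This defines $D_\sigma$.

Let $p$ be a panpredictor for $D_\sigma$.
Write $\bar w$ and $\bar z$ for the means of $w$ and $z$ under the forecast $p(x)$.
We show that $\sign(\bar z)=\sigma_x$ with probability at least $7/8$ given $x\in V$.
Set
\[
\theta=\frac1{128L^2},\qquad\tau=\frac{\rho\theta}{3},\qquad\kappa=\frac{6\eps}{\tau^{1+\alpha}}.
\]

\emph{Step 1: the threshold groups locate the codeword.}
Call coordinate $i$ \emph{bad} if $|\bar w_i-\rho x_i|\ge\tau$.
For the feature map $\psi=w_i$, the hull of the group $\{x_i\ge s\}$ lies in $[\rho s,\infty)$, and the hull of $\{x_i\le s\}$ lies in $(-\infty,\rho s]$.
If $x_i=s$ and $i$ is bad, then $\bar w_i$ is at distance at least $\tau$ from one of these hulls.
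Summing Theorem~\ref{thm:hull} over at most $2L$ groups gives $\Pr[i\text{ is bad}\mid x\in V]\le6L\kappa$.
By Markov's inequality, at most $\theta m$ coordinates are bad, except with conditional probability $6L\kappa/\theta$.

\emph{Step 2: the group $V$ ties the sign to the location.}
Apply Theorem~\ref{thm:hull} to $V$ with $\psi=(w/\sqrt m,z)/\sqrt2$.
Except with conditional probability $3\kappa$, there is a distribution $\lambda$ on $V$, with mean $u\in[0,1]^m$, such that
\begin{equation}\label{eq:mix}
\frac1m\|\bar w-\rho u\|_1\le\frac{1}{\sqrt m}\|\bar w-\rho u\|\le2\tau
\qquad\text{and}\qquad
\Bigl|\bar z-\sum_{x'\in V}\lambda_{x'}\sigma_{x'}\Bigr|\le2\tau.
\end{equation}

\emph{Step 3: $\lambda$ concentrates on $x$.}
Suppose that the conclusions of both steps hold.
On bad coordinates, $|u_i-x_i|\le1$.
On the others, $\rho|u_i-x_i|\le\tau+|\bar w_i-\rho u_i|$.
Thus
\[
\|u-x\|_1\le(\theta+3\tau/\rho)m=\frac{j}{32L^2}.
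\]
Let $t$ and $t'$ be the codewords of $x$ and $x'$.
Distinct codewords satisfy $\|t'-t\|^2\ge j/(4L^2)$, so
\[
(1-\lambda_x)\frac{j}{4L^2}
\le\sum_{x'}\lambda_{x'}\|t'-t\|^2
=\sum_{i=1}^j\bigl[(u_{2i}-x_{2i})-2t_i(u_{2i-1}-x_{2i-1})\bigr]
\le2\|u-x\|_1\le\frac{j}{16L^2}.
\]
Hence $\lambda_x\ge3/4$, and \eqref{eq:mix} gives $\sigma_x\bar z\ge\frac12-2\tau>0$.

\emph{Step 4: the failure probability.}
The two steps fail with conditional probability at most $6L\kappa/\theta+3\kappa\le771L^3\kappa$.
We have $\eps\le(2/T)^{(1+\alpha)/2}$ and $\tau=1/(768L^2\sqrt r)$.
For any constant $A_1\ge1$, taking $A\ge2^{10}A_1$ ensures that $T\ge A_1rL^{10}$.
For large $A_1$ it follows that
\[
\kappa\le6\Bigl(\frac{2}{T\tau^2}\Bigr)^{(1+\alpha)/2}
\le6\Bigl(\frac{2\cdot768^2}{A_1L^6}\Bigr)^{1/2}
\le\frac{1}{8\cdot771L^3}.
\]
Lemma~\ref{lem:assouad} now applies with $\chi=2$ and $|V|\ge L^{j/6}=2^{rbl/12}$.
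\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $s=\min\{K,T\}$ and $S=\max\{K,T\}$, so that $\log B\le s\log(2eS/s)$.
Since $B\ge T\ge1/\eps$, a small $\eps_0$ ensures that $T\ge2A$ and lets us absorb constant factors into $B^c$.

Suppose first that $K\ge2A$.
Choose
\[
r=2\lfloor s/(2A)\rfloor,\qquad b=\lfloor\log_A(K/r)\rfloor,\qquad l=\lfloor\log_A(T/r)\rfloor .
\]
Then $s/(2A)\le r\le s/A$.
Both $b$ and $l$ are at least $1$, and the larger is at least $\frac12\log_A(AS/s)$.
So $rbl=\Omega(\log B)$, and Lemma~\ref{lem:code} gives the bound.
There are at most $2Tb+1=O(T\log K)$ groups.

If $K<2A$, then $B\le(T+1)^{2A}$, and it suffices to prove $n=\Omega(T)$.
Use one context and one group.
Put $\tau=(48\eps)^{1/(1+\alpha)}$, and give the first two labels probabilities $\frac12+\sigma\tau$ and $\frac12-\sigma\tau$.
By Theorem~\ref{thm:hull} with $\psi(y)=\one[y=1]$, the rule $\sign(p_1-\frac12)$ recovers $\sigma$ with probability at least $7/8$.
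Lemma~\ref{lem:assouad} with $\chi=8\tau^2$ gives $n=\Omega(T)$.
\end{proof}

\begin{remark}[Dependence on the number of groups]
When $K\ge T$, the proof takes $l=1$, and the lower bound is $2^{\Omega(|\cG|)}$.
In this regime, estimating the label distribution separately on every cell of the Venn diagram of $\cG$ is optimal up to a polynomial.
For a single loss, the dependence on the groups is $\log|\cG|$.
\end{remark}

\subsection{Few Labels}

\begin{theorem}\label{thm:few}
For each $K\ge3$ there are $c_K,\eps_K>0$ such that the following holds for all $\eps\in(0,\eps_K]$ and $\gamma\in[0,1/(2K)]$.
There is a marginal on a finite domain and a family $\cG$ of $O_K(\eps^{-2/5})$ groups, each of mass at least $\gamma$, for which learning an $(\cL_0,\cG,\eps)$-panpredictor requires
\[
n\ge c_K\min\bigl\{\eps^{-2/5},\,(\eps\sqrt\gamma)^{-1/3}\bigr\}^{K+3}
\]
samples.
For $\gamma=0$, the minimum is its first term.
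\end{theorem}

The construction uses the centered logits $\log q_i-\frac1K\sum_j\log q_j$ on the simplex.
These $K$ functions sum to zero, yet each has convex sublevel sets with curved boundaries.
We place the label distributions on a lattice in logit space and use the level sets as groups.
The $K$ hulls through a lattice point then meet only in that point, and the curvature preserves this under small perturbations.

For an integer $N\ge1$, let $V=\{x\in\mathbb Z^K:\sum_ix_i=0,\ \|x\|_\infty\le N\}$, so that $|V|\ge(N/K)^{K-1}$.
For $x\in V$, $i\in[K]$, and $u\in\R^K$, define
\[
Z(x)=\sum_je^{x_j/N},\qquad
\pi_i(x)=\frac{e^{x_i/N}}{Z(x)},\qquad
\Lambda_{x,i}(u)=\frac1K\sum_j\frac{u_j}{\pi_j(x)}-\frac{u_i}{\pi_i(x)}.
\]
Since $K\le Z(x)\le eK$, every $\pi_i(x)$ is at least $1/(8K)$.

\begin{lemma}\label{lem:web}
The following hold for every $x\in V$.
\begin{enumerate}
\item[(i)] $\Lambda_{x,i}(\pi(x))=0$ and $|\Lambda_{x,i}(u)|\le8K\|u\|_1$.
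\item[(ii)] If $x'\in V\setminus\{x\}$ and $x'_i=x_i$, then $\Lambda_{x,i}(\pi(x'))\ge1/(6KN^2)$.
\item[(iii)] If $\sum_ju_j=0$ and $\Lambda_{x,i}(u)\ge-s$ for every $i$, then $\|u\|_1\le Ks$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definition and the bound $\pi_j(x)\ge1/(8K)$.

For (ii), let $d=(x'-x)/N$.
Then $d_i=0$, $\sum_jd_j=0$, $\|d\|_\infty\le2$, and $\|d\|^2\ge2/N^2$.
Since $e^t-1-t\ge t^2/4$ for $t\ge-2$,
\[
\Lambda_{x,i}(\pi(x'))=\frac{Z(x)}{Z(x')}\cdot\frac1K\sum_j\bigl(e^{d_j}-1-d_j\bigr)\ge\frac{1}{2eKN^2}.
\]

For (iii), let $r_j=u_j/\pi_j(x)$, and let $\bar r$ be the unweighted mean of these numbers.
The hypothesis says that $r_i\le\bar r+s$ for every $i$, which forces $r_i\ge\bar r-(K-1)s$.
So all $r_j$ lie in an interval of length $Ks$.
This interval contains their weighted mean $\sum_j\pi_j(x)r_j=0$.
Hence $|u_j|\le Ks\,\pi_j(x)$ for every $j$.
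\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Add $K$ contexts $\star_1,\dots,\star_K$ of mass $\gamma$ each, and spread the remaining mass, which is at least $1/2$, uniformly over $V$.
The groups are
\[
g_{i,a}=\{x\in V:x_i=a\}\cup\{\star_i\},\qquad i\in[K],\quad a\in\{-N,\dots,N\}.
\]
At $\star_i$, the label is a fixed label other than $i$.
On $V$, set
\[
\mu(x)=\pi(x)+\eta\sigma_x(e_1-e_2),\qquad\eta=\frac1{192K^2N^2},
\]
where $e_y$ denotes a standard basis vector.

Fix $x\in V$ and $i\in[K]$.
We claim that
\begin{equation}\label{eq:support}
\Lambda_{x,i}\bigl(\mu(x')-\mu(x)\bigr)\ge0\qquad\text{for all }x'\in g_{i,x_i}.
\end{equation}
This is trivial for $x'=x$.
For $x'\ne x$, the left side would be at least $1/(6KN^2)$ if $\eta$ were zero.
For $x'\in V$ this is Lemma~\ref{lem:web}(ii), and for $x'=\star_i$ the value would be at least $1/K$.
By part (i) of the lemma, the perturbations change it by at most $32K\eta=1/(6KN^2)$.
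This proves \eqref{eq:support}, which extends by linearity to the hull of the group.

Take $\psi(y)=e_y$ and $\tau=\eta/(8K^3)$.
Suppose that $p(x)$ is within distance $\tau$ of the hull of $g_{i,x_i}$ for every $i$.
By \eqref{eq:support} and part (i), $\Lambda_{x,i}(p(x)-\mu(x))\ge-8K^{3/2}\tau$ for every $i$.
By part (iii), $\|p(x)-\mu(x)\|_1\le8K^{5/2}\tau<\eta$.
So the rule $\sign(p_1(x)-\pi_1(x))$ recovers $\sigma_x$.

If $p$ is a panpredictor, Theorem~\ref{thm:hull} and Cauchy--Schwarz bound the probability that this rule fails, given $x\in V$, by
\[
\frac{12\eps}{\tau}\sum_{i,a}\sqrt{P_{g_{i,a}}}
\le\frac{12K\eps}{\tau}\Bigl(\sqrt{2N+1}+(2N+1)\sqrt\gamma\Bigr)
=O_K\bigl(\eps N^{5/2}+\eps\sqrt\gamma\,N^3\bigr).
\]
This is at most $1/8$ for $N=\lfloor c_K'\min\{\eps^{-2/5},(\eps\sqrt\gamma)^{-1/3}\}\rfloor$ with $c'_K$ small enough, and $N\ge1$ for small $\eps$.
Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, Lemma~\ref{lem:assouad} applies with $\chi=32K\eta^2$.
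It gives $n=\Omega_K(N^{K-1}\cdot N^4)$.
\end{proof}

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $K\ge2$, $\alpha\in[0,1]$, and $\eps\in(0,1)$.
If $\cG$ has VC dimension at most $d_G$, where $d_G\ge1$, then a deterministic $(\cL_\alpha,\cG,\eps)$-panpredictor can be learned from $B^{C}d_G$ samples.
No assumption on the marginal or the group masses is needed.
\end{theorem}

The quantity $B$ counts the histograms of at most $T$ labels.
Imagine seeing about $T$ independent labels of a context and forecasting the next one.
Membership in any one group would then add little information, so this forecast is nearly optimal on every group.
The learner imitates this experiment with labels simulated from a fitted model.
The proof is deferred to Appendix~\ref{sec:upper-proofs}.

\section{Connections to Omniprediction and Multi-group Learning}
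\label{sec:connect}

To complete the separation, we check that both special cases are easy for every distribution, and in particular on our hard instances.

\begin{proposition}\label{prop:parents}
Let $\cG$ be finite.
\begin{enumerate}
\item[(i)] For each fixed group $g$, an $(\cL_0,\{g\},\eps)$-panpredictor can be learned from $O(K/\eps^2)$ samples.
\item[(ii)] For each fixed $\ell\in\cL_0$, a randomized $(\{\ell\},\cG,\eps)$-panpredictor can be learned from $O((K+\log|\cG|)/\eps^2)$ samples.
\end{enumerate}
\end{proposition}

\begin{proof}
Draw $n=C(K+\log|\cG|)/\eps^2$ samples for a large constant $C$.
Only groups with $P_g>\eps^2/4$ matter.
By a Chernoff bound, with probability $0.95$ each of them receives at least $nP_g/2$ samples.
Apply Hoeffding's inequality to all $2^K|\cG|$ pairs of a label set and a group.
With probability $0.95$, the empirical label distribution $h_g$ of each such group is within $\eps/(8\sqrt{P_g})$ of the true one in total variation.
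By \eqref{eq:excess}, $h_g$ has conditional excess risk at most $\eps/(2\sqrt{P_g})$ on $g$, for every loss in $\cL_0$.
Taking $\cG=\{g\}$ proves (i).

For (ii) we use a theorem of Tosh and Hsu \citep{TH}.
For any bounded loss, finite classes $\cH$ and $\cG$, and constant confidence, they learn a randomized predictor whose conditional risk on each $g$ exceeds the best in $\cH$ by $O(\sqrt{\log(2|\cH||\cG|)/n_g})$.
Here $n_g$ is the number of training points in $g$.
Apply this to $\cH=\{h_g:g\in\cG\}$ on $O(n)$ fresh samples.
\end{proof}

The separation does not require high-dimensional outcomes.
Let $y\in[0,1]$, let forecasts be distributions on $[0,1]$, and consider the proper losses with values in $[-1,1]$ that are $1$-Lipschitz in $y$.

\begin{corollary}[Real-valued outcomes]
In this setting, for all small $\eps$, there is a family of $\tilde O(\eps^{-2/3})$ groups for which panprediction against constants needs $\exp(\Omega(\eps^{-2/3}))$ samples.
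Any one group with all losses, or any one loss with all groups, needs only $\tilde O(\eps^{-2})$ samples.
\end{corollary}

\begin{proof}
Place $K=\lceil\eps^{-2/3}\rceil$ labels on an equally spaced grid from $0$ to $1$.
Let $Q(y)\in\Delta_K$ be the mean-preserving rounding of $y$ to its neighboring grid points, and put $Q(\nu)=\int Q(y)\,d\nu(y)$.
For $\ell\in\cL_0$, the loss $\ell(Q(\nu),Q(y))/(2K)$ is proper and $1$-Lipschitz in $y$.
So when outcomes lie on the grid, rounding an $\eps$-panpredictor gives an $(\cL_0,\cG,2K\eps)$-panpredictor.
At accuracy $2K\eps$ we have $T=\Theta(K)$, and Theorem~\ref{thm:many} gives $n\ge2^{\Omega(K)}$.

For the upper bounds, a proper loss that is $1$-Lipschitz in $y$ has excess risk at most twice the uniform distance between the forecast's distribution function and the true one.
Repeat the proof of Proposition~\ref{prop:parents}, using the Dvoretzky--Kiefer--Wolfowitz inequality in place of the union bound over label sets.
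\end{proof}

\section{Discussion}

Beyond binary labels, serving many losses and many tasks together has a cost that neither requirement has alone.
Against constant benchmarks, we determined the logarithm of the sample complexity up to a constant factor.
Our results leave the following questions open.
\begin{itemize}
\item What is the exact exponent of $1/\eps$ for fixed $K$?
We do not know whether $12/5$ is tight for three labels.
\item Do $\tilde O(\eps^{-2})$ samples suffice for three labels when all groups have constant mass?
They suffice for two labels \citep{BHHLZ}, and they do not suffice for four.
\item Which patterns of overlap make panprediction hard?
Disjoint groups are easy, since one can report each group's label frequencies.
For $K=3$ and $\gamma=0$, Theorem~\ref{thm:few} places each context of positive mass in only three groups.
\end{itemize}

\appendix
\section{Deferred Results and Proofs from Section~\ref{sec:lower}}
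\label{sec:upper-proofs}

Throughout this appendix, regret is measured with respect to $\cL_\alpha$.

\subsection{Forecasting from a Histogram}

Fix an integer $R\ge1$.
Let $\cS$ be the set of vectors in $\mathbb Z_{\ge0}^K$ whose entries sum to less than $R$.
For $q\in\Delta_K$, let $M(\cdot\mid q)$ be the following distribution on $\cS$: draw $t$ uniformly from $\{0,\dots,R-1\}$, draw $t$ independent labels from $q$, and record their counts.

\begin{lemma}\label{lem:pin}
Let $D'$ be a distribution with Bayes predictor $q$.
Given $x$, draw $s\sim M(\cdot\mid q(x))$ independently of $y$.
Let $v_s$ be the law of $y$ given $s$, chosen arbitrarily if $s$ has probability zero.
Then the randomized predictor $p'(x)=v_s$ satisfies
\[
\Reg_{D'}(p',g)\le4R^{-(1+\alpha)/2}\sqrt{D'(g)}\qquad\text{for every }g\subseteq\cX.
\]
\end{lemma}

\begin{proof}
We may assume that $P=D'(g)>0$.
Let $v_{s,g}$ be the law of $y$ given $s$ and $x\in g$.
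Given $x$, draw $y_1,\dots,y_R$ independently from $q(x)$.
Conditioning on $x\in g$ multiplies the probability of any label sequence by at most $1/P$.
So the KL divergence of the conditioned law of the sequence from its unconditioned law is at most $\log(1/P)$.

The likelihood of $y_1,\dots,y_t$ given $x$ depends only on their counts $s$.
The next label therefore has law $v_s$ without the conditioning, and law $v_{s,g}$ with it.
The chain rule and Pinsker's inequality give
\[
\E[\tv(v_s,v_{s,g})^2\mid x\in g]\le\frac{u}{R},\qquad\text{where }u=\tfrac12\log(1/P).
\]
By properness, $\ell(h,v_{s,g})\ge\ell(v_{s,g},v_{s,g})$ for every constant $h$.
So \eqref{eq:excess} and Jensen's inequality give
\[
\Reg_{D'}(p',g)\le4P\,\E[\tv(v_s,v_{s,g})^{1+\alpha}\mid x\in g]\le4P\,(u/R)^{(1+\alpha)/2}.
\]
Finally, $u^{(1+\alpha)/2}\le1+u\le e^u=P^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

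Set
\[
R=256T,\qquad\xi=\eps^2/100,\qquad\beta=\xi/(K|\cS|).
\]
Then $4R^{-(1+\alpha)/2}\le\eps/4$ and $|\cS|\le\prod_{i=1}^K(1+256T/i)\le B^{256}$.
Since $K$ and $1/\eps$ are at most $B$, we have $1/\beta\le B^{O(1)}$.
Each step below uses fresh randomness.
We condition on six events in turn, each of probability at least $0.95$, so they all hold with probability greater than $2/3$.

\emph{Step 1: pass to finitely many groups.}
The symmetric differences of groups form a class of VC dimension $O(d_G)$.
Draw $O(d_G\xi^{-1}\log(1/\xi))$ contexts.
By the net theorem, with probability $0.95$ any two groups that agree on these contexts differ by mass at most $\xi$.
Let $\cG'$ contain one group for each pattern on the sample.
By Sauer's lemma, $\log|\cG'|=O(d_G\log(1/\xi))$.
Replace each context by its vector of memberships in $\cG'$, so that the domain is finite.
Put $\Gamma=\log(40|\cG'|K|\cS|/\beta)$, which is at most $B^{O(1)}d_G$.

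\emph{Step 2: handle frequent contexts directly.}
Draw $n_1=\lceil20\Gamma/\beta^2\rceil$ contexts, and let $F$ be the set of those seen.
Writing $D(x)$ for the mass of $x$, we have
\[
\E\sum_{x\notin F}D(x)^2=\sum_xD(x)^2(1-D(x))^{n_1}\le1/n_1.
\]
So with probability $0.95$,
\begin{equation}\label{eq:light}
\sum_{x\notin F}D(x)^2\le\beta^2/\Gamma.
\end{equation}
Now draw $O(Kn_1/\xi^2)$ samples.
With probability $0.95$, their empirical measure is within $\xi$ of $D$ in $\ell_1$ on $F\times[K]$.
For $x\in F$, let $p(x)$ be the empirical label distribution at $x$, chosen arbitrarily if $x$ does not appear.
Its empirical regret on any subset of $F$ is at most zero.
Hence $\Reg_D(p,g\cap F)\le2\xi$ for every $g\in\cG'$.

\emph{Step 3: fit a model.}
Let $\cG''=\{g\setminus F:g\in\cG'\}$.
We find $q:\cX\to\Delta_K$ such that
\begin{equation}\label{eq:tests}
\bigl|\E_D\bigl[g(x)\,M(s\mid q(x))\,(\one[y=k]-q_k(x))\bigr]\bigr|\le\beta
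\qquad\text{for all }g\in\cG'',\ s\in\cS,\ k\in[K].
\end{equation}
Start with $q$ uniform.
In each round, estimate all these expectations to within $\beta/4$ from a new sample.
If every estimate has absolute value at most $3\beta/4$, stop.
Otherwise we have found a function $f(x)=\pm g(x)M(s\mid q(x))e_k$ with $\E\langle f,\mu-q\rangle\ge\beta/2$.
Replace $q$ by the pointwise projection of $q+\frac\beta2f$ onto $\Delta_K$.

Since $\|f(x)\|\le1$, each update lowers $\E\|\mu-q\|^2$ by at least $\beta^2/4$.
This quantity starts below $1$, so there are at most $4/\beta^2$ updates.
By Hoeffding's inequality, $O(\Gamma/\beta^2)$ samples per round make all estimates in all rounds accurate with probability $0.95$.

\emph{Step 4: compute the forecasts.}
Draw $O(\Gamma/\beta^2)$ contexts.
Let $D'$ have their empirical distribution as its marginal and $q$ as its Bayes predictor.
With probability $0.95$, the expectations of $g(x)M(s\mid q(x))q_k(x)$ under $D$ and $D'$ differ by at most $\beta$, for all $g\in\cG''$, $s$, and $k$.
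The learner knows $D'$, so it can compute the forecasts $v_s$ of Lemma~\ref{lem:pin}.

\emph{Step 5: fix the randomness.}
For each $x\notin F$, draw $s(x)\sim M(\cdot\mid q(x))$ once, independently across contexts, and set $p(x)=v_{s(x)}$.
The predictor $p$ is now deterministic.
For $g\in\cG''$, let
\[
J_g(s,k)=\Pr_D[x\in g,\ s(x)=s,\ y=k].
\]
As a function of these draws, $J_g(s,k)$ is a sum of independent terms, one for each $x\in g$, lying in $[0,D(x)]$.
By \eqref{eq:light} and Hoeffding's inequality, it is within $\beta$ of its mean $\E_D[g(x)M(s\mid q(x))\one[y=k]]$, except with probability $2e^{-2\Gamma}$.
With probability $0.95$ this holds for all $g$, $s$, and $k$.

\emph{Conclusion.}
For $g\in\cG''$, let $J'_g(s,k)=\E_{D'}[g(x)M(s\mid q(x))q_k(x)]$ be the corresponding table for the predictor $p'$ of Lemma~\ref{lem:pin} under $D'$.
Steps 3, 4, and 5 give $\|J_g-J'_g\|_1\le3\beta K|\cS|=3\xi$.
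In particular, $D'(g)\le P_g+3\xi$.
The regret on $g$ is a supremum of linear functions of the table, with coefficients $\ell(v_s,k)-\ell(h,k)\in[-2,2]$.
Lemma~\ref{lem:pin} therefore gives
\[
\Reg_D(p,g)\le\frac\eps4\sqrt{P_g+3\xi}+6\xi\qquad\text{for all }g\in\cG''.
\]
Regret is subadditive over disjoint sets, so restoring the part of a group inside $F$ adds at most $2\xi$.
Passing from a representative in $\cG'$ to an original group changes the mass by at most $\xi$ and the regret by at most $2\xi$.
Thus
\[
\Reg_D(p,g)\le\frac\eps4\sqrt{P_g+4\xi}+10\xi\qquad\text{for all }g\in\cG.
\]
If $P_g>\eps^2/4$, the right side is at most $(\sqrt2/4+1/5)\,\eps\sqrt{P_g}<\eps\sqrt{P_g}$.
Smaller groups impose no constraint.
The total number of samples is $B^{O(1)}d_G$. \qed

\end{document}
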